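# The exact form of McDiarmid's inequality for large values of the deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** McDiarmid's inequality bounds by $\exp(-2x^2)$ the probability that a separately Lipschitz function of $n$ independent random variables exceeds its mean by $\sigma_nx$. For every $x$ above an absolute constant, we determine the smallest quantity which can replace this bound for all $n$ and all diameters. It is a binomial tail, reached only when the diameters are equal and $n\sim16x^6/81$. It exceeds the Gaussian tail by the factor $1+9/(4x^2)+O(x^{-4})$. We also solve the corresponding problem for Hoeffding's inequality, again for $x$ above an absolute constant.

**Keywords:** McDiarmid inequality; Hoeffding inequality; optimal concentration inequality; binomial law.

**AMS MSC 2020:** 60E15.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables, where $X_i$ lies in a separable metric space $(E_i,d_i)$ of diameter $\Delta_i\in\,]0,\infty[$. We consider real functions $f$ on the product space which are separately 1-Lipschitz:
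$$|f(y)-f(y')|\le d_1(y_1,y_1')+\dots+d_n(y_n,y_n').\tag{1.1}$$
Write
$$Z=f(X_1,\dots,X_n),\qquad \sigma_n^2=\Delta_1^2+\dots+\Delta_n^2.\tag{1.2}$$
The inequality of McDiarmid [8], due to Hoeffding [6] in the case of sums, states that for $x>0$
$$\mathbb P(Z-\mathbb EZ\ge\sigma_nx)\le\exp(-2x^2).\tag{1.3}$$
Let $\bar\Phi$ be the standard normal tail function. Bentkus [1] and Pinelis [10] obtained
$$\mathbb P(Z-\mathbb EZ\ge\sigma_nx)\le c\,\bar\Phi(2x),\tag{1.4}$$
with $c=5.70$ in [10].

Denote by $P_{McD}(z,\Delta)$ the supremum of $\mathbb P(Z-\mathbb EZ\ge z)$ when only the diameters are prescribed. Owhadi, Scovel, Sullivan, McKerns and Ortiz [9] reduced its computation to the discrete cube. They carried it out for $n\le3$, and in any dimension for large enough $z$. Rio [13] bounded $P_{McD}$ by means of an improved rate function, which for unit diameters and $z=ny$ equals $2y^2+4y^4/9+O(y^6)$. None of these results identifies the best right-hand side in (1.3), namely
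$$P^*(x)=\sup_{n,\Delta}P_{McD}(\sigma_nx,\Delta).$$

Here we compute $P^*(x)$ for large $x$. Let $N_{m,p}$ be binomial with parameters $m$ and $p$. We prove that there is an absolute constant $x_0$ such that, for $x\ge x_0$,
$$P^*(x)=B(x):=\sup\big\{\mathbb P(N_{m,p}\ge k):\ 1\le k\le m,\ \ \mathbb E(k-N_{m,p})_+\ge x\sqrt m\big\},\tag{1.5}$$
where $k,m$ are integers and $p\in[0,1]$. Moreover, as $x\to\infty$,
$$P^*(x)=\Big(1+\frac9{4x^2}+O(x^{-4})\Big)\bar\Phi(2x).\tag{1.6}$$
Neither statement holds for martingales with differences of ranges $\Delta_i$: stopped simple random walks come arbitrarily close to $2\bar\Phi(2x)$. We have not computed $x_0$, and we do not claim (1.5) for smaller $x$.

The closest earlier results concern normalized Rademacher sums. For these, the best constant in the analogue of (1.4) is known [2], and Pinelis [11] gave a bound asymptotic to the Gaussian tail. However, equal coefficients do not always give the largest tail [12].

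Section 2 contains a tool for equal diameters. The main theorems are stated in Section 3 and proved in Section 4. In Section 5 we obtain the exact form of Hoeffding's inequality for large $x$.

## 2 Equal diameters and binomial laws

The variable $\min(N_{m,p},k)$ is a separately 1-Lipschitz function of $m$ Bernoulli variables. Hence $P^*(x)\ge B(x)$ for all $x>0$.

Let $\mu$ be the law of independent Bernoulli variables $\omega_1,\dots,\omega_m$ with parameters in $]0,1[$. Set
$$N'=\omega_2+\dots+\omega_m,\qquad a_j=\mathbb E(j-N')_+\quad(0\le j\le m).$$
Let $\Psi$ be affine on each $[a_j,a_{j+1}]$, with $\Psi(a_j)=\mathbb P(N'\ge j)$. We put $\Psi=1$ on $]-\infty,0]$ and $\Psi=0$ on $[a_m,\infty]$.

**Proposition 2.1.** *Let $A\subset\{0,1\}^m$ be an increasing set and let $\rho$ be the Hamming distance to $A$. Then*
$$\mu(A)\le\Psi(\mathbb E\rho).\tag{a}$$
*The function $\Psi$ is nonincreasing and convex on $[0,\infty[$, $\Psi(m)=0$, and*
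$$\Psi(y)\le\exp(-2y^2/m)\quad\text{for }y\ge0.\tag{b}$$
*If $y>0$ and $\Psi(y)>0$, there exist $1\le k\le m'\le m$ and $p$ such that*
$$\mathbb E(k-N_{m',p})_+=y\quad\text{and}\quad\mathbb P(N_{m',p}\ge k)\ge\Psi(y).\tag{c}$$

**Remark 2.1.** Part (a) is a version, for unequal parameters, of the fractional isoperimetric inequality of Bollobás and Leader [3]. Part (c) uses the method of Hoeffding [5]. We include the short proofs because we need exactly this form.

## 3 The general case: arbitrary diameters

**Theorem 3.1.** *There is an absolute constant $x_0$ with the following property. For any $x\ge x_0$, any $n$, any diameters and any $Z$ as in (1.1)–(1.2),*
$$\mathbb P(Z-\mathbb EZ\ge\sigma_nx)\le B(x),\tag{a}$$
*and the supremum defining $B(x)$ is attained. Furthermore $P_{McD}(\sigma_nx,\Delta)=B(x)$ implies*
$$\Delta_1=\dots=\Delta_n\quad\text{and}\quad n=\tfrac{16}{81}x^6+O(x^5).\tag{b}$$

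Our second result compares $B$ with the Gaussian tail and with the untruncated bound
$$B_0(x)=\sup\big\{\mathbb P(N_{m,p}\ge k):\ k-mp\ge x\sqrt m\big\}.$$

**Theorem 3.2.** *As $x\to\infty$,*
$$B(x)=\big(1+O(x^{-10})\big)B_0(x)=\Big(1+\frac9{4x^2}+O(x^{-4})\Big)\bar\Phi(2x).\tag{a}$$
*Consequently, for some absolute constant $C$ and all $x>0$,*
$$\mathbb P(Z-\mathbb EZ\ge\sigma_nx)\le(1+Cx^{-2})\,\bar\Phi(2x).\tag{b}$$

**Remark 3.1.** The constants have a heuristic explanation. With $m$ equal diameters, the continuity correction multiplies the Gaussian tail by about $\exp(2x/\sqrt m)$. The quartic term of Rio's rate function multiplies it by about $\exp(-4x^4/(9m))$. The product is largest for $m=16x^6/81$, where it equals $\exp(9/(4x^2))$.

**Example 3.1.** For $x=3$, take $m=144$, $p=5/12$ and $k=96$. The binomial tail, which is a lower bound for $P^*(3)$, is about $1.3\cdot10^{-9}$. For comparison, $\bar\Phi(6)\simeq0.99\cdot10^{-9}$, while (1.4) gives $5.6\cdot10^{-9}$ and (1.3) gives $1.5\cdot10^{-8}$.

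## 4 Proofs for Sections 2 and 3

The proof of Theorem 3.1 has two stages. We first write the probability of an extremal set as an average of ratios of integrals, which are incomplete beta functions when the diameters are equal. Stationarity in the Bernoulli parameters identifies the weights in this average, and forces the diameters to be almost equal (Lemma 4.5). We then show that any remaining inequality between the diameters causes a strict loss.

**Proof of Proposition 2.1.** For $j\le m$, let $F_j$ be the piecewise affine interpolation of $l\mapsto\mathbb P(\omega_2+\dots+\omega_j\ge l)$, $l\in\mathbb Z$. Define $G_j$ on $[0,1]$ by $G_j(F_j(u))=F_j(u-1)$ for $u\le j$. Sums of independent Bernoulli variables have log-concave laws, so the nondecreasing function $G_j$ is concave. Also $G_j(F_j(u))\ge F_j(u-1)$ for every real $u$.

We show by induction that the 1-neighbourhood $A^+$ of a nonempty increasing set $A\subset\{0,1\}^j$ satisfies $\mu(A^+)\ge G_j(\mu(A))$. For $j=1$, $A^+$ is the whole space. For $j>1$, put $F=F_{j-1}$, $G=G_{j-1}$ and $p=1-q=\mathbb E\omega_j$. Let $\alpha'\le\alpha''$ be the measures of the sections $\omega_j=0$ and $\omega_j=1$ of $A$. For some $u\in[0,j[$,
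$$q\alpha'+p\alpha''=F_j(u)=qF(u)+pF(u-1).$$
If $\alpha''\ge F(u-1)$, we use $\mu(A^+)\ge q\alpha''+pG(\alpha'')$. Otherwise $F(u)<\alpha'\le\alpha''<F(u-1)$. Both sections are then nonempty, and by concavity
$$\mu(A^+)\ge qG(\alpha')+pG(\alpha'')\ge qG(F(u))+pG(F(u-1)).$$
In both cases $\mu(A^+)\ge qF(u-1)+pF(u-2)=F_j(u-1)$, which completes the induction.

By iteration, $\mu(A)=F_m(u)$ with $u\in[0,m[$ implies $\mathbb E\rho\le\sum_{l\ge0}(1-F_m(u-l))$. The right side is the affine interpolation of $(a_j)$ at $u$, whence (a).

The slopes of $\Psi$ are $-\mathbb P(N'=j)/\mathbb P(N'\le j)$, so convexity follows from log-concavity. Each point of the graph over $[0,a_m]$ has the form $(\mathbb E(k-N)_+,\mathbb P(N\ge k))$, where $N$ is $N'$ plus an independent Bernoulli variable. Thus (1.3) gives (b).

For (c), maximize $\mathbb P(N\ge k)$ over all Bernoulli parameters in $[0,1]^m$ subject to $\mathbb E(k-N)_+=y$. Among the maximizers choose one with $\sum p_i^2$ largest. Suppose that two parameters $p_1\ne p_2$ lie in $]0,1[$. Both functionals are affine in $(p_1+p_2,p_1p_2)$, and this pair can move in every direction. Along a line preserving the constraint the objective must be constant. But $p_1^2+p_2^2$ has no local maximum along any line, a contradiction. Hence $N$ is a constant plus a binomial variable. $\square$

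We now pass to the cube. A *configuration* consists of weights $s_i\ge0$, the product $\mu$ of Bernoulli laws with parameters $p_i=1-q_i$, and a nonempty increasing set $A\subset\{0,1\}^n$. We write
$$S(\omega)=\sum_is_i(\omega_i-p_i),\qquad d(\omega)=\min_{y\in A}\sum_is_i|y_i-\omega_i|.$$
The increment of a function when $\omega_i$ goes from 0 to 1 is denoted by $\nabla_i$.

The reductions to two-point spaces and to distance functions in the next lemma are due to [9] and [4].

**Lemma 4.1.** *If $z>0$ and $P_{McD}(z,\Delta)>0$, then $P_{McD}(z,\Delta)$ is the maximum of $\mu(A)$ over the configurations with $s=\Delta$ and $\mathbb Ed\ge z$.*

**Proof.** Let $t=\mathbb EZ+z$. The mean of the vector $(\mathbb P(Z\ge t\mid X_i),\mathbb E(Z\mid X_i))$ lies in a triangle with vertices in its range. Increase the first coordinate until an edge is reached. This replaces the law of $X_i$ by a two-point law, preserves $\mathbb EZ$ and does not decrease $\mathbb P(Z\ge t)$. Do so for each $i$.

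Next consider a coordinate with sections $f_0,f_1$, labelled so that $p_i\le1/2$. Replace them by the three ordered sections $\min(f_0,f_1)$, $f_0$, $\max(f_0,f_1)$, with masses $p_i$, $1-2p_i$, $p_i$. This preserves the law of $Z$, the bounds on the differences, and monotonicity in the other coordinates. Reduce again to two points. After $n$ steps $f$ is nondecreasing.

The set $A=\{f\ge t\}$ then satisfies $d\ge t-f$, so $\mathbb Ed\ge z$. Conversely, $-d$ is separately 1-Lipschitz and vanishes on $A$. The maximum exists by compactness. $\square$

From now on $x$ is large and $z=4x^2$. The letters $c,C$ denote positive absolute constants which may change from line to line, and all $O(\cdot)$ terms are uniform. We normalize the diameters by $\sigma_n=4x$, so that $\sigma_nx=z$.

For $\theta=(s,p)$ and $q=1-p$, set
$$\gamma(p,t)=\log(q+pe^t)-pt,\qquad g(\theta,u)=\frac{\gamma(p,us)}{s^2},\qquad r(\theta,u)=\frac1{q+pe^{us}}.$$
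The function $g$ extends analytically to $s=0$, and $0\le g\le u^2/8$. Put $|\theta|_*=\min(|\theta|,1)$ and
$$\theta_0=\Big(0,\frac12\Big),\qquad\theta_x=\Big(\frac9{x^2},\frac12-\frac3{4x^2}\Big),\qquad\Theta=\{\theta:s\ge0,\ |\theta-\theta_0|\le x^{-1/2}\}.$$
Expand $\gamma$ in cumulants and use $\gamma(p,t)=\gamma(q,-t)$. With $a=p-1/2$, for $\theta$ near $\theta_0$ and $|u|\le2$,
$$16g(\theta,u)=2u^2-u^2Q(us,a)+O(u^2|\theta-\theta_0|^4),\qquad Q(s,a)=8\Big(a+\frac s{12}\Big)^2+\frac{s^2}{36}.\tag{4.1}$$

**Lemma 4.2.** *There are $c_1,C_1>0$ such that, for $\theta\in[0,\infty[\times[0,1]$,*
$$g(\theta,1)\le1/8-c_1|\theta-\theta_0|_*^2.\tag{a}$$
*Let $\bar\theta\in\Theta$, $s\le x^{1/4}$ and $G(u)=g(\theta,u)-g(\bar\theta,u)-\partial_\theta g(\bar\theta,u)\cdot(\theta-\bar\theta)$. Then*
$$G(u)\le-c_1|\theta-\bar\theta|_*^2\ \text{ on }[1/2,2],\qquad|G(u)|\le C_1u^2|\theta-\bar\theta|_*^2\ \text{ on }[-2,2].\tag{b}$$

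**Proof.** In a fixed small neighbourhood of $\theta_0$, both claims follow from Taylor's formula, because $Q$ is positive definite. Outside this neighbourhood, $g\le u^2/8-c$ for $u\in[1/2,2]$. Indeed $\partial_t^2\gamma\le1/4$ with equality at one point at most, $g=pqu^2/2$ at $s=0$, and $g\to0$ as $s\to\infty$. Finally $g(\bar\theta,u)=u^2(1/8+o(1))$, and the linear term in $G$ is $O(u^2x^{-1/4})$. $\square$

Fix once and for all $\delta\in\,]0,1/20]$ with $(C_1+20)\delta^2\le c_1/2$, and put $\lambda=1+4\delta$.

Consider a configuration with $s_i>0$, $0<p_i<1$ and $0\notin A$. Let
$$\theta_i=(s_i,p_i),\qquad\Lambda(u)=\sum_is_i^2g(\theta_i,u),\qquad\mu_u=e^{uS-\Lambda(u)}\mu.$$
The measure $\mu_u$ is a product law, with parameters $p_i(u)=1-q_i(u)$ where $q_i(u)=q_ir(\theta_i,u)$. Its expectation is written $\mathbb E_u$.

Take independent variables $U_i$ with distribution functions $p_i(\cdot)$, and let $X(u)=(\mathbf 1_{U_i\le u})_i$. This is an increasing path, and $X(u)$ has law $\mu_u$. Let $U$ be its entrance time in $A$, $Y=X(U)$ its entrance point, and $I$ the coordinate which jumps at time $U$. Let $\partial_iA$ be the set of $y\in A$ which leave $A$ when $y_i$ is set to 0. Then $\mathbb P(U\le u)=\mu_u(A)$, and
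$$\mathbb P(U\in du,\ I=i,\ Y=y)=s_iq_i(u)\mu_u(y)\,du\qquad(y\in\partial_iA).\tag{4.2}$$
This is a pathwise form of Russo's formula [14]. We use it in the spirit of Lubell's chain argument [7].

Put $V=S(Y)-z$ and $\mathcal E=\{|U-1|\le\delta\}$. Let $M^-(\theta,v)$ and $M^+(\theta,v)$ be the integrals of
$$r(\theta,u)\exp\big(u(z+v)-\Lambda(u)\big)$$
over $[-\delta,0]$ and $[1-\delta,1+\delta]$ respectively. From (4.2),
$$\mathbb P(-\delta\le U\le0)=\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{M^-(\theta_I,V)}{M^+(\theta_I,V)}\Big],\tag{4.3}$$
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}\mathbf 1_{I=i}}{M^+(\theta_i,V)}\Big]=s_iq_i\mu(\partial_iA)=:\nu_i.\tag{4.4}$$
Finally, let $\beta(\theta)$ be the ratio $M^-(\theta,0)/M^+(\theta,0)$ computed with $16x^2g(\theta,\cdot)$ in place of $\Lambda$. Set $\beta^*=\max_\Theta\beta$.

**Lemma 4.3.** *We have*
$$\beta^*=\Big(1+\frac9{4x^2}+O(x^{-4})\Big)\bar\Phi(2x).\tag{a}$$
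*Any $\theta\in\Theta$ with $\beta(\theta)\ge(1-O(x^{-4}))\beta^*$ satisfies $\theta=\theta_x+O(x^{-3})$. Moreover there are $m,k,p$ with $k=mp+x\sqrt m$ such that*
$$\alpha_0:=\mathbb P(N_{m,p}\ge k)\ge(1-O(x^{-10}))\beta^*.\tag{b}$$

**Proof.** At $\theta_0$ the integrand is proportional to $\exp(-2x^2(u-1)^2)$. Hence $\beta(\theta_0)=(1+O(e^{-cx^2}))\bar\Phi(2x)$.

For $\theta\in\Theta$, with $\varrho=|\theta-\theta_0|$, the integrand is multiplied by $e^{\Xi(u)}$, where $\Xi=\log r+x^2(2u^2-16g)$. By (4.1), $\Xi=O((\varrho+x^2\varrho^2)|u|)$ on $[-\delta,0]$. So the numerator is multiplied by $\exp(O(\varrho x^{-2}+\varrho^2))$. On $[1-\delta,1+\delta]$,
$$\Xi=-\frac s2+x^2Q(s,a)+l\,(u-1)+O\big(\varrho^2+x^2\varrho^4+x^2\varrho^2(u-1)^2\big),\qquad l=O(\varrho+x^2\varrho^2).$$
Use Jensen's inequality from below and complete the square from above. The denominator is then multiplied by $\exp(-s/2+x^2Q(s,a)+O(\varrho^2+x^2\varrho^4))$. Since $s/2-x^2Q(s,a)=9/(4x^2)-x^2Q(\theta-\theta_x)$, we get, uniformly on $\Theta$,
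$$\log\frac{\beta(\theta)}{\bar\Phi(2x)}=\frac9{4x^2}-(1+o(1))\,x^2Q(\theta-\theta_x)+O(x^{-4}).$$
This proves (a) and the localization. In particular a maximizer $\theta^*=(s^*,p^*)$ is interior to $\Theta$.

For $\varrho=O(x^{-2})$, the first and second derivatives of $\Xi$ in $\theta$ are $O(1)$ and $O(x^2)$. Hence the Hessian of $\log\beta$ is $O(x^2)$ there. Take $m=\lfloor16x^2/s^{*2}\rfloor$, and choose $p$ within $1/m$ of $p^*$ so that $k=mp+x\sqrt m$ is an integer. Then $\theta=(4x/\sqrt m,p)=\theta^*+O(x^{-6})$, and so $\beta(\theta)\ge(1-O(x^{-10}))\beta^*$.

Consider $m$ coordinates with $\theta_i=\theta$, and $A=\{\sum\omega_i\ge k\}$. Here $V=0$, so (4.3) gives $\mu(A)\ge\beta(\theta)\mathbb P(\mathcal E)$. Since $\mathbb E_uS=(u+o(1))z$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2e^{-cx^2}$. This proves (b). $\square$

The next lemma controls the nonlinear part of $f$.

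**Lemma 4.4.** *Suppose that $0\le\nabla_iH\le s_i$ for all $i$. Then*
$$\mathbb E_1e^{-H}\le e^{-\mathbb E_0H},\tag{a}$$
$$\mathbb E_{1-\delta}e^{-tH}\le\exp\Big(-t\,\mathbb E_\delta H+5\delta^2\sum_{i:s_i>1}s_i^2\Big)\quad\text{for }0\le t\le\lambda.\tag{b}$$

**Proof.** Take one coordinate, with weight $s$ and increment $\eta\in[0,s]$. Let $u'\le u$ and $p'=p(u')$. Then
$$\log\mathbb E_ue^{-tH}+t\,\mathbb E_{u'}H=\gamma\big(p',(u-u')s-t\eta\big)-\gamma\big(p',(u-u')s\big).$$
In case (a) this is nonpositive. In case (b), by convexity, it is at most the positive part of
$$\gamma(p',-6\delta s)-\gamma(p',(1-2\delta)s).$$
This is always at most $5\delta^2s^2$. It is nonpositive for $s\le1$, because $\partial_t^2\gamma(p',t)/(p'q')\in[1/e,e]$ for $|t|\le1$ and $6e\delta\le1-2\delta$. Averaging $H$ over one coordinate preserves the hypothesis, so the lemma follows by induction. $\square$

**Definition 4.1.** *A configuration, together with a function $H$ on the cube, is called critical if:*

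(i) *$s_i>0$, $0<p_i<1$ and $\sum s_i^2=16x^2$;*

(ii) *$0\le\nabla_iH\le s_i$, $\mathbb E_0H=z$, and $S\ge H$ on $A$;*

(iii) *for some $\kappa$ and all $i$, $\mu(\partial_iA)=\kappa p_i(s_i-\eta_i)$, where $\eta_i=\mathbb E_0\nabla_iH$;*

(iv) *$\alpha:=\mu(A)\ge\alpha_0$.*

For a critical configuration, set
$$\bar\theta=(\bar s,\bar p)=\frac1{16x^2}\sum_is_i^2\theta_i,\qquad D=\sum_is_i^2|\theta_i-\bar\theta|_*^2,\qquad R=\sum_is_ip_iq_i\eta_i.$$

**Lemma 4.5.** *For any critical configuration,*
$$\alpha=(1+O(x^{-10}))\beta^*,\qquad\bar\theta=\theta_x+O(x^{-3}),\tag{a}$$
$$D+\mathbb P(\mathcal E^c)+\mathbb E\min(V^2,1)=O(x^{-10}),\qquad R=O(x^{-17/2}),\tag{b}$$
$$\nu_i\le\alpha s_i^2,\qquad M^+(\bar\theta,0)\le2x^{-2}/\alpha.\tag{c}$$

**Proof.** *Step 1: preliminary bounds.* By (ii) and Lemma 4.4(a),
$$\alpha\le e^{\Lambda(1)}\mathbb E_1e^{-H}\le e^{\Lambda(1)-z}.$$
On the other hand $\alpha\ge\alpha_0\ge ce^{-2x^2}/x$. Lemma 4.2(a) therefore gives $\sum s_i^2|\theta_i-\theta_0|_*^2\le C\log x$. Hence
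$$\max_is_i\le C\sqrt{\log x},\qquad\sum_is_i^2|\theta_i-\theta_0|^2\le C\log^2x.$$
It follows that $\bar\theta\in\Theta$, $D\le C\log^2x$ and $\sum_{s_i>1}s_i^2\le4D$.

Let $\Gamma=\mathbb E_\delta H-z$. Since
$$\frac d{du}\mathbb E_uH=\sum_is_ip_i(u)q_i(u)\,\mathbb E_u\nabla_iH\ge0,\tag{4.5}$$
we have $\Gamma\ge0$. By Lemma 4.4(b),
$$\mathbb E_{1-\delta}e^{-t(H-z)}\le\exp(-t\Gamma+20\delta^2D)\qquad(0\le t\le\lambda).\tag{4.6}$$
As $H$ is nondecreasing, $\alpha\le e^{\Lambda(1)}\mathbb E_{1-\delta}e^{-H}$, and so $\Gamma\le C\log^2x$. Similarly,
$$\mathbb P(U<-\delta)=\mu_{-\delta}(A)\le e^{\Lambda(1-\delta)}\mathbb E_{1-\delta}e^{-H}\le\alpha e^{-\delta x^2}.\tag{4.7}$$

For $0\le u\le x^{-3/2}$ we have $p_i(u)q_i(u)\ge p_iq_i/2$. Also $d\mu_u/d\mu\ge1/3$ outside the set $\{S<-x^{3/2}\}$, whose $\mu$-measure is at most $e^{-x/8}$. Integrating (4.5) over this range of $u$ gives
$$R\le6x^{3/2}\Gamma+4x^2e^{-x/8}.\tag{4.8}$$

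By (iii),
$$\nu_i=\kappa s_ip_iq_i(s_i-\eta_i).\tag{4.9}$$
The sum of the $\nu_i$ is the derivative of $\mu_u(A)$ at 0, that is, $\mathbb E_0(S\mathbf 1_A)$. By Jensen's inequality this is at most $\alpha(\Lambda(1)-\log\alpha)\le5x^2\alpha$. Since $\sum s_i^2p_iq_i-R\ge3x^2$, we get $0\le\kappa\le2\alpha$. In particular $\nu_i\le\alpha s_i^2$.

*Step 2: replacing $\theta_I$ by $\bar\theta$.* Put $M=M^-(\bar\theta,0)$. Since $\Lambda\ge0$, we have $M\le x^{-2}$. Define
$$b(v)=\frac{M^-(\bar\theta,v)}{M^+(\bar\theta,v)},\qquad\phi(\theta,v)=M^-(\theta,v)-b(v)M^+(\theta,v).$$
By (4.3) and (4.7),
$$\alpha(1-e^{-\delta x^2})\le\mathbb E[\mathbf 1_{\mathcal E}b(V)]+\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\phi(\theta_I,V)}{M^+(\theta_I,V)}\Big].\tag{4.10}$$

Let $\langle\cdot\rangle_v^\pm$ denote averages in $u$ for the probability densities proportional to the integrands of $M^\pm(\bar\theta,v)$. With $o_\theta=r(\theta,\cdot)/r(\bar\theta,\cdot)-1$,
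$$\phi(\theta,v)=M^-(\bar\theta,v)\big(\langle o_\theta\rangle_v^--\langle o_\theta\rangle_v^+\big).$$
Let $K$ stand for any quantity bounded by $\exp(C\sqrt{\log x})$. On $[0,C\sqrt{\log x}]\times[0,1]$, the functions $r$, $1/r$ and the first two $\theta$-derivatives of $r$ are bounded by $K$.

Consequently $\theta\mapsto pq\,\phi(\theta,0)$ vanishes at $\bar\theta$ and has second derivatives at most $KM$. Also $|\phi(\theta,0)|\le KM$. Since $\sum s_i^2(\theta_i-\bar\theta)=0$, Taylor's formula and (4.9) give
$$\Big|\sum_i\nu_i\phi(\theta_i,0)\Big|\le K\alpha x^{-2}(D+R).$$
This cancellation of the linear term is what condition (iii) provides.

The $v$-derivative of $\langle o_\theta\rangle^\pm_v$ is a covariance with $u$, and $|\partial_v\log M^-|\le\delta$. Thus
$$|\phi(\theta,v)-\phi(\theta,0)|\le KM|\theta-\bar\theta|\,|v|e^{\delta|v|}\le KM\big(x|\theta-\bar\theta|^2+x^{-1}v^2e^{2\delta|v|}\big).$$
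Moreover $M/M^+(\theta,v)\le Kb(0)e^{-v+\delta|v|}$.

Set $W=\mathbf 1_{\mathcal E}e^{-\lambda V}$ and $\chi(t)=\min(|t-1|,|t-1|^2)$. Note that $v^2e^{-v+3\delta|v|}\le C\chi(e^{-\lambda v})$. By (4.4), the last term of (4.10) is therefore at most
$$K\alpha(x^{-1}D+x^{-2}R)+Kx^{-1}b(0)\,\mathbb E\chi(W).\tag{4.11}$$

*Step 3: the main term.* Define $F$ by $F(e^{-\lambda v})=b(v)/b(0)$ and $F(0)=0$. We have
$$k_1:=-(\log b)'=\langle u\rangle^+_v-\langle u\rangle^-_v\in[1-\delta,1+2\delta],\qquad(\log b)''\le\delta^2.$$
Hence
$$\lambda^2t^2F''(t)=F(t)\big((\log b)''+k_1^2-\lambda k_1\big)\le-\delta F(t).$$
So $F$ is concave, uniformly so on $[1/2,2]$, and $F'(1)\in[1/2,1]$. It follows that
$$F(t)\le1+F'(1)(t-1)-c\chi(t)\qquad(t\ge0).$$

On $\mathcal E$ we have $Y\ge X(1-\delta)$, and therefore $S(Y)\ge H(Y)\ge H(X(1-\delta))$. By (4.6), $\mathbb EW\le\exp(-\Gamma+20\delta^2D)$. Together with (4.8), (4.10) and (4.11), this yields
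$$\alpha\big(1-x^{-1/3}(D+\Gamma)-x^{-10}\big)\le b(0)\Big(e^{20\delta^2D}\,\frac{1+e^{-\Gamma}}2-c\,\mathbb E\chi(W)\Big).\tag{4.12}$$

*Step 4: conclusion.* Sum the bounds of Lemma 4.2(b) with the weights $s_i^2$. The function $\Lambda-16x^2g(\bar\theta,\cdot)$ is then at most $-c_1D$ on $[1-\delta,1+\delta]$, and at least $-C_1\delta^2D$ on $[-\delta,0]$. So
$$b(0)\le\beta(\bar\theta)\exp\big(-(c_1-C_1\delta^2)D\big).$$
Since $\alpha\ge(1-O(x^{-10}))\beta^*$, (4.12) and the choice of $\delta$ imply
$$1-x^{-1/3}(D+\Gamma)-Cx^{-10}\le e^{-c_1D/2}\,\frac{1+e^{-\Gamma}}2.$$
The left side tends to 1, so $D+\Gamma\to0$. Linearizing the right side then gives $D+\Gamma=O(x^{-10})$.

Returning to (4.12), we find that $\mathbb E\chi(W)=O(x^{-10})$, and that $\alpha$, $b(0)$ and $\beta(\bar\theta)$ all equal $(1+O(x^{-10}))\beta^*$. The assertions now follow from Lemma 4.3, from (4.8), and from $M^+(\bar\theta,0)=M/b(0)$. $\square$

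We now describe critical configurations more closely. Let $J=\{i:s_i\ge\bar s/2\}$, relabelled as $\{1,\dots,m\}$, and let $T$ be its complement. Set
$$h=\frac1m\sum_Js_i,\qquad w_i=s_i-h\ \ (i\in J),\qquad\varepsilon^2=\sum_Jw_i^2,\qquad\tau^2=\sum_Ts_i^2.$$
By Lemma 4.5,
$$h\sim9x^{-2},\qquad\varepsilon^2+\tau^2+\sum_J|\theta_i-\bar\theta|^2=O(h^3),\qquad mh^2+\varepsilon^2+\tau^2=16x^2.\tag{4.13}$$
In particular $m$ is of order $h^{-3}$, and
$$\frac{\varepsilon^2+\tau^2}{8h}\le\frac zh-x\sqrt m=O(h^2).\tag{4.14}$$
Also $\sum_J|p_i-\bar p|=O(1)$. Hence the law of $\omega_J$ is within constant factors of the i.i.d. law with parameter $\bar p$.

Write $\langle w,\omega\rangle=\sum_Jw_i\omega_i$ and
$$N=\sum_J\omega_i,\qquad\bar N=\sum_Jp_i,\qquad S=h(N-\bar N)+\zeta.$$
The variable $\zeta$ is linear, with coefficients $w_i$ on $J$ and $s_i$ on $T$. Since $\sum w_i=0$, (4.13) gives $\langle w,p\rangle=O(\varepsilon h^{3/2})$. It also gives $\mathbb E_u\zeta=O(h^3)$ for $0\le u\le2$, because $p_i(u)-p_i$ is a Lipschitz function of $\theta_i$ and is $O(s_i)$. By Hoeffding's inequality,
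$$\mu_u(|\zeta|>h/20)\le2\exp\big(-ch^2/(\varepsilon^2+\tau^2)\big)\le2e^{-c/h}\qquad(0\le u\le2).\tag{4.15}$$
We shall also use the following consequence of $e^{-2x^2}\le Cx\alpha$: for $0\le t=O(h^3)$,
$$e^{-2x^2}\exp(-ch^2/t)=O(\alpha th^7).\tag{4.16}$$

**Lemma 4.6.** *Let $L$ be a subset of $J$ with $j\ge2$ elements, and let $L',L''$ be independent uniform $l$-subsets of $L$. Put $\xi=\sum_{L'}w_i-\sum_{L''}w_i$. Then*
$$\mathbb E\xi^2=\frac{2l(j-l)}{j^2(j-1)}\sum_{\{i,i'\}\subset L}(w_i-w_{i'})^2,\qquad\mathbb Ee^{t\xi}\le e^{t^2\varepsilon^2},\qquad\mathbb E\xi^2\le3\varepsilon\,\mathbb E|\xi|.$$

**Proof.** The identity is the variance formula for sampling without replacement. Match $L'\setminus L''$ with $L''\setminus L'$ uniformly at random. Given the unordered pairs, $\xi$ is a Rademacher sum whose squared coefficients add up to some $\Sigma\le2\varepsilon^2$. Its Laplace transform is at most $e^{t^2\Sigma/2}$. By Khintchine's inequality, its first absolute moment is at least $\sqrt{\Sigma/3}\ge\Sigma/(3\varepsilon)$. $\square$

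**Lemma 4.7.** *For any critical configuration there is an integer $k$ with $|h(k-\bar N)-z|\le h/10$ such that $\pi=\mu(\cdot\mid N=k)$ satisfies*
$$\pi(|\zeta|>t)\le C\exp\big(-ct^2/(\varepsilon^2+\tau^2)\big)\ \text{ for }t\ge h/20,\qquad\pi(|S-z|\ge c\varepsilon)\ge c.\tag{a}$$
*Moreover*
$$\pi(A^c)=O(h^3)\quad\text{and}\quad\varepsilon=O(h^{5/2}).\tag{b}$$

**Proof.** By (4.4) and Lemma 4.5(c),
$$\mathbb P(\mathcal E,\ I\in T,\ |V|\le1)\le Cx^{-2}\tau^2.$$
By (4.2) and (4.15),
$$\mathbb P(\mathcal E,\ I\in J,\ |\zeta(Y)|>h/20)\le Cmh\,e^{-c/h}.$$
Combine these with Lemma 4.5(b). With probability $1-O(h^3)$, the event $\mathcal E$ occurs, $I\in J$, $|V|\le h/20$ and $|\zeta(Y)|\le h/20$. On this event $|h(N(Y)-\bar N)-z|\le h/10$. So $N(Y)$ equals a fixed integer $k$, and $k\sim m/2$.

The law $\pi$ is within constant factors of the product of the uniform law on the slice $\{N=k\}$ and the law of $\omega_T$. Apply Lemma 4.6 with $L=J$ and $l=k$. The Laplace bound, with Jensen's inequality, gives the first part of (a). Next, $\varepsilon^2/3\le\mathbb E\xi^2\le2\varepsilon^2$ and $\mathbb E|\xi|\ge\varepsilon/9$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge c\varepsilon)\ge c$. Conditioning on $\omega_T$, we obtain the second part of (a).

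Let $\Omega=\{N=k,\ |\zeta|\le h/20\}$. For $y\in\Omega$, (4.2) gives
$$\mathbb P(\mathcal E,\ I\in J,\ Y=y)\le\pi^0(y):=\mu(y)\sum_{i\in J:\,y_i=1}s_iq_iM^+(\theta_i,S(y)-z).$$
The right side is the same probability computed for the set $\{N\ge k\}$, so its total mass is at most 1. The left side has mass $1-O(h^3)$ on $\Omega$. The two sides therefore differ by $O(h^3)$ in total mass.

The ratio $\pi^0/\pi$ varies by a bounded factor on $\Omega$, so $\pi^0\ge c\pi$ there. Also $\pi(\Omega^c)\le Ce^{-c/h}$. Consequently, for every set $E$,
$$\pi(E)\le C\,\mathbb P(Y\in E)+O(h^3).$$
The choice $E=A^c$ gives the first part of (b). The choice $E=\{|S-z|\ge c\varepsilon\}$ gives $\mathbb P(|V|\ge c\varepsilon)\ge c$. Thus $\varepsilon^2=O(h^5)$ by Lemma 4.5(b). $\square$

**Proof of Theorem 3.1.** Fix $n$ at least as large as the integer $m$ of Lemma 4.3(b). By compactness, $\mu(A)$ has a maximum $\alpha\ge\alpha_0$ over the configurations of dimension at most $n$ with $\sum s_i^2\le16x^2$ and $\mathbb Ed\ge z$. By Lemma 4.1, (a) will follow if we show that $\alpha\le B(x)$.

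Take a maximizer. Coordinates with $p_i\in\{0,1\}$ or $s_i=0$ can be deleted by passing to a section of $A$, and we delete them. If $\mathbb Ed>z$, a small increase of all the $p_i$ increases $\mu(A)$. So $\mathbb Ed=z$. Also $\sum s_i^2=16x^2$, since otherwise rescaling would give $\mathbb Ed>z$.

The function $H=S+d$ satisfies (ii). The partial derivatives of $\mu(A)$ and $\mathbb Ed$ in $p_i$ are $\mu(\partial_iA)/p_i$ and $-(s_i-\eta_i)$. The latter do not all vanish, since $d$ is monotone and nonconstant. Lagrange's rule gives (iii). So the configuration is critical.

*Step 1: comparison with the Hamming distance.* Let $\rho(\omega)\in[0,\infty]$ be the least number of coordinates of $J$ which must be changed to bring $\omega$ into $A$. By the Cauchy–Schwarz inequality $d\le h\rho+\varepsilon\sqrt\rho$ when $\rho$ is finite. Distinguishing whether or not $\rho\le d/h$, we get in all cases
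$$d\le h\rho+\varepsilon\sqrt{d/h}.\tag{4.17}$$

Let $\omega$ have law $\mu$. Given $\omega$, form $\omega'$ and $\omega''$ independently, each by switching a uniform set of $(k-N)_+$ zeros of $\omega_J$ to one. Consider the event
$$\mathcal G=\{N\le k,\ \ \omega'\in A,\ \ \omega''\in A,\ \ \rho(\omega)\ge k-N\}.$$
By comparison with the i.i.d. law, $\mathbb P(N\le k,\ \omega'\notin A)\le C\pi(A^c)=O(h^3)$.

Suppose that $\rho\le k-N-1$, $d\le2z$ and $|\zeta|\le h/20$. Then (4.17) and Lemma 4.7 give $H=S+d\le z-h/2$. By the Efron–Stein inequality,
$$\operatorname{Var}H\le\sum_ip_iq_i\,\mathbb E(\nabla_iH)^2\le R=O(h^{17/4}),$$
so this has probability $O(h^{9/4})$. The events $N>k$, $d>2z$ and $|\zeta|>h/20$ have probability $O(e^{-cx^2})$. Hence $\mathbb P(\mathcal G^c)=O(h^{9/4})$.

Define
$$\psi_0=\min\big(\langle w,\omega'-\omega\rangle,\langle w,\omega''-\omega\rangle\big),\qquad\psi=\psi_0\mathbf 1_{\mathcal G}+\varepsilon\sqrt{d/h}\,\mathbf 1_{\mathcal G^c}.$$
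Then $d\le h\rho+\psi$ everywhere. Both $|\psi|$ and $|\psi_0|$ are at most $\varepsilon(\sqrt{(k-N)_+}+\sqrt{d/h})$. By (1.3), this bound has $L^{20}$ norm $O(\varepsilon/h)$. Hölder's inequality gives $\mathbb E|\psi-\psi_0|=o(h)\,\varepsilon$.

We have $\mathbb E\psi_0=\mathbb E\langle w,\omega'-\omega\rangle-\frac12\mathbb E|\xi|$, where $\xi=\langle w,\omega'-\omega''\rangle$. Let $\varphi(j)=(k-j)/(m-j)$ for $j\le k$, and $\varphi(j)=0$ otherwise. This function is $C/m$-Lipschitz. Therefore
$$\mathbb E\langle w,\omega'-\omega\rangle=-\mathbb E\big[\varphi(N)\langle w,\omega\rangle\big]=O\big(|\langle w,p\rangle|+\varepsilon m^{-1/2}\big)=O(\varepsilon h^{3/2}).$$
The event $|N-\bar N|\le(k-\bar N)/2$ has probability $1-o(1)$. On it, $k-N$ is of order $hm$ and $m-N\sim m/2$. Any two given coordinates of $J$ both vanish on this event with probability at least $1/5$. Apply Lemma 4.6 to the zeros of $\omega_J$, and recall that $\sum_{i<j}(w_i-w_j)^2=m\varepsilon^2$. We obtain $\mathbb E\xi^2\ge ch\varepsilon^2$, and then $\mathbb E|\xi|\ge ch\varepsilon$. Altogether,
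$$\mathbb E\psi\le0.\tag{4.18}$$

*Step 2: the small diameters.* Let $\bar d$ and $\bar\psi$ be the conditional expectations of $d$ and $\psi$ given $\omega_T$. Put $L=(\bar d-\bar\psi-z)/h$. By (4.18), $\mathbb EL\ge0$. Proposition 2.1(a), applied to each section of $A$ in $\{0,1\}^J$, gives
$$\alpha\le\mathbb E\,\Psi(z/h+L).$$
From the bound on $|\psi|$ and Lemma 4.7(b), $|\bar\psi|\le Ch^{3/2}(1+|\bar d-z|)$. Hence
$$|L|\le2|\bar d-z|/h+1/20.$$

Since $k-\bar N\sim x\sqrt m$, Hoeffding's inequality gives $a_{k-1}=k-\bar N-1/2+o(1)$ and $a_k=k-\bar N+1/2+o(1)$. Thus $\Psi$ is affine on $[z/h-1/4,z/h+1/4]$. Call its slope there $-\varsigma$. By Proposition 2.1(b), $\Psi(z/h+t)\le\exp(-2x^2+h|t|)$ for all $t$. In particular $0\le\varsigma\le Ce^{-2x^2}$.

If $|\bar d-z|\le h/20$, then $\Psi(z/h+L)=\Psi(z/h)-\varsigma L$. Otherwise the two sides differ by at most $C\exp(-2x^2+3|\bar d-z|/h)$. By (1.3), $\mathbb P(|\bar d-z|>t)\le2\exp(-2t^2/\tau^2)$. Using $\tau^2=O(h^3)$ and (4.16), we conclude that
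$$\alpha\le\Psi(z/h)+O(\alpha\tau^2h^7).$$

It follows that $\Psi(z/h)\ge\alpha/2$. By convexity, $\varsigma\ge\Psi(z/h)/m\ge c\alpha h^3$. Now (4.14) gives
$$\Psi(x\sqrt m)\ge\Psi(z/h)+c\alpha h^2(\varepsilon^2+\tau^2).$$
Hence $\alpha\le\Psi(x\sqrt m)$, and the inequality is strict unless $\varepsilon=\tau=0$.

*Step 3: conclusion.* By Proposition 2.1(c), $\Psi(x\sqrt m)$ is at most the probability of an admissible triple in (1.5) with $m'\le m\le Cx^6$. The bound on $m'$ does not depend on $n$. This proves (a), and shows that the supremum in (1.5) is attained. That triple is itself a competitor for $\alpha$, so $\varepsilon=\tau=0$.

Suppose finally that $P_{McD}(\sigma_nx,\Delta)=B(x)$. Lemma 4.1 provides a maximizer with $s=4x\Delta/\sigma_n$. No coordinate of it can be deleted, because $\sum s_i^2=16x^2$ must hold after deletion. So $T$ is empty and all the $s_i$ equal $\bar s=9x^{-2}+O(x^{-3})$. Since $n=16x^2/\bar s^2$, we obtain (b). $\square$

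**Proof of Theorem 3.2.** By the preceding proof, $B(x)$ is the measure of a critical configuration. Therefore, by Lemma 4.5(a),
$$\alpha_0\le B_0(x)\le B(x)\le(1+O(x^{-10}))\beta^*.$$
Lemma 4.3 now gives (a). Part (b) follows from (a) and Theorem 3.1 for large $x$. For bounded $x$ it holds once $C$ is large enough. $\square$

## 5 An inequality for sums

The truncation in (1.5) is not available to sums. The next theorem gives the optimal form of Theorem 2 in Hoeffding [6], for large $x$.

**Theorem 5.1.** *There is an absolute constant $x_1$ with the following property. Let $X_1,\dots,X_n$ be independent, with values in intervals of lengths $\Delta_1,\dots,\Delta_n$. For any $x\ge x_1$,*
$$\mathbb P\Big(\sum_{i=1}^n(X_i-\mathbb EX_i)\ge\sigma_nx\Big)\le B_0(x).$$
*The supremum defining $B_0(x)$ is attained, so this bound cannot be improved.*

**Proof.** By the first step in the proof of Lemma 4.1, it suffices to bound $\mu(S\ge z)$ when $\sum s_i^2\le16x^2$. Fix $n$ as in the proof of Theorem 3.1. This probability is upper semicontinuous in $(s,p)$, so it has a maximum $\alpha\ge\alpha_0$ in dimension at most $n$. Delete the trivial coordinates of a maximizer, and rescale so that $\sum s_i^2=16x^2$.

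Take $A=\{S\ge z\}$ and $H\equiv z$. Varying $p$ with $\sum s_ip_i$ fixed leaves $A$ unchanged. Lagrange's rule therefore gives (iii) with $\eta_i=0$. The configuration is critical, and Lemma 4.7 applies. Put
$$t=z-h(k-\bar N),\qquad\varsigma=\mathbb P(N'=k-1),\qquad\mathcal R=\alpha(\varepsilon^2+\tau^2)h^7.$$
Then $|t|\le h/10$.

On $A\cap\{N<k\}$ we have $\zeta\ge9h/10$. By (4.15) and (4.16),
$$\mu(A,\ N<k)\le e^{\Lambda(1)-z}\mu_1(\zeta\ge9h/10)=O(\mathcal R).$$
We claim that
$$\alpha\le\mathbb P(N\ge k)-\varsigma t/h+O(\mathcal R).\tag{5.1}$$
This is now clear for $t\le0$, so assume $t>0$.

Exchanging two coordinates shows that $|\pi(\omega_i=1)-\pi(\omega_j=1)|\le C|p_i-p_j|$ for $i,j\in J$. Since $\sum w_i=0$, it follows that $\mathbb E_\pi\zeta=O(\varepsilon h^{3/2})$. Under $\pi$ we have $S-z=\zeta-t$, and $\mathbb E_\pi|S-z|\ge c\varepsilon$ by Lemma 4.7(a). Hence
$$2\,\mathbb E_\pi(z-S)_+=\mathbb E_\pi|S-z|+t-\mathbb E_\pi\zeta\ge t.$$
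On the other hand,
$$(z-S)_+\le\frac{3h}{20}\mathbf 1_{A^c}+\Big(|\zeta|-\frac h{20}\Big)_+\quad\text{on }\{N=k\}.$$
Therefore
$$\pi(A^c)\ge\frac{10t}{3h}-C\exp\big(-ch^2/(\varepsilon^2+\tau^2)\big).$$
We have $\mathbb P(N=k)\ge p_1\varsigma\ge3\varsigma/10$, and $\mathbb P(N=k)\le Ce^{-2x^2}$ by Hoeffding's inequality. So (5.1) follows from (4.16).

By log-concavity, $\mathbb P(N'=j)\le2\varsigma$ for $j\ge k-1$, because $\mathbb P(N'\le k-1)\ge1/2$. Since $\mathbb P(N\ge k)\ge\alpha/2$, this gives $\varsigma\ge c\alpha h^3$.

Now replace $p_1$ by
$$p_1'=p_1-t/h+(z/h-x\sqrt m)\in\,]0,1[.$$
The resulting Bernoulli sum $\tilde N$ has mean $k-x\sqrt m$. By (4.14) and (5.1),
$$\mathbb P(\tilde N\ge k)=\mathbb P(N\ge k)+\varsigma(p_1'-p_1)\ge\alpha+c\alpha h^2(\varepsilon^2+\tau^2)-O(\mathcal R)\ge\alpha.$$

Finally, repeat the argument of Proposition 2.1(c) with the mean as the constraint, as in [5]. It replaces $\tilde N$ by a constant plus a binomial variable with at most $m\le Cx^6$ trials. Hence $\alpha\le B_0(x)$, and the supremum is attained. $\square$
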